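# How few best tours can determine all tolerances of the traveling salesman problem?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A list of $k$ shortest traveling salesman tours yields the finite tolerance of every edge that occurs in some, but not all, of the listed tours. Libura, Van der Poort, Sierksma and Van der Veen introduced the least list size $k^*$ for which all tolerances are obtained in this way. They showed that its maximum over all length vectors on the complete graph $K_n$ is of factorial size. We show that its minimum is $\Theta(n)$, although there are $\binom n2$ tolerances to be found. More generally, the largest number of tolerances that $k\ge2$ best tours can yield is $\Theta(\min\{kn,n^2\})$. These are existence results, and the constants involved are large. Geometric instances behave differently. For distinct points in a normed space of fixed dimension, $k$ best tours yield only $O(n\sqrt k)$ tolerances, and in the Euclidean plane the minimum of $k^*$ is $\Theta(n^2)$.

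## 1. Introduction

The tolerances of an edge in the Traveling Salesman Problem (TSP) measure how far its length can be raised or lowered before a given optimal tour ceases to be optimal. Libura [10] expressed them through the optimal values of instances in which the edge is prescribed or forbidden. Libura et al. [11] observed that a list of $k$ shortest tours solves many of these auxiliary instances at once. They defined $k^*$ as the least $k$ for which every such list gives all finite tolerances, and proved the sharp bound $k^*\le\frac12(n-3)(n-2)!+1$ for $K_n$ with $n\ge5$. In their experiments, each additional tour contributed less as $k$ grew.

Related work includes algorithms for listing best tours [13], the general theory of tolerances [8], the computation of set tolerances [9], and the smoothed analysis of stability radii [5]. To our knowledge, the best case of the method of [11] has not been studied. Are diminishing returns inherent in the method? Or can the shortest tours be so different from each other that a short list gives every tolerance?

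Every edge has to occur in the list, so $k^*\ge(n-1)/2$. A quadratic list is easy to arrange, and there is some reason to expect that nothing better is possible. For spanning trees with pairwise different lengths, each tree after the first arises from an earlier one by a single exchange (see Gabow [6]), so quadratically many trees are always needed. For tours, one cannot simply choose a few that cover all edges, because the other tours formed from their edges must be kept out of the list.

Nevertheless, we show in Section 3 that the counting bound has the right order. The main step is the construction of a simplex face of the symmetric traveling salesman polytope whose $O(n)$ tours cover all but $O(n)$ edges. Traveling salesman polytopes are known to have a rich supply of faces: Billera and Sarangarajan [2] realized every 0/1 polytope as a face in the asymmetric case. However, the usual way of controlling tours, by forbidding most edges, is not open to us. Almost every vertex of the controlling structure must itself be joined to almost every other vertex in one of the tours. We achieve this with a chain of Petersen graphs. Its building blocks are a two-state form of the cluster cycles of Noon and Bean [12].

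In Section 4 we show that diminishing returns are inherent when the cities lie in a normed space of fixed dimension. We also determine the order of the best case in the Euclidean plane.

## 2. Definitions and basic results

Let $K_n=(V,E)$ with $n\ge5$, and let $\mathcal H$ be its set of tours, regarded as edge sets. For $d\in\mathbb R^E$ and $S\subseteq E$, put $L_d(S)=\sum_{e\in S}d(e)$. A *set of $k$-best tours* is a set $\mathcal H(k)=\{H_{(1)},\dots,H_{(k)}\}$ of $k$ tours, indexed by nondecreasing length, such that no other tour is shorter than $H_{(k)}$.

The upper tolerance $u(e)$ is the largest increase of $d(e)$ under which $H_{(1)}$ stays optimal, and the lower tolerance $l(e)$ is the largest such decrease. Exactly one of them is finite: $u(e)$ if $e\in H_{(1)}$, and $l(e)$ otherwise. We say that a nonempty family $\mathcal F$ of tours *reveals* the edges in
$$R(\mathcal F):=\bigcup\mathcal F\setminus\bigcap\mathcal F.$$
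The name is explained by the following result.

**Theorem 1** (Libura et al. [11, Corollary 3]). *Let $k\ge2$. If $e\in R(\mathcal H(k))$, then the finite tolerance of $e$ is $L_d(H_{(j)})-L_d(H_{(1)})$, where $j$ is the least index such that $e$ lies in exactly one of $H_{(1)}$ and $H_{(j)}$. For every other edge it is at least $L_d(H_{(k)})-L_d(H_{(1)})$.*

Throughout, obtaining a tolerance from the list means obtaining it by this formula. As in [11], $k^*(d)$ is the least $k$ such that every set of $k$-best tours reveals all of $E$.

A nonempty family $\mathcal F$ is *initial* for $d$ if its tours are strictly shorter than all other tours. This property survives small perturbations of $d$. An initial family is the only set of $|\mathcal F|$-best tours, so $k^*(d)\le|\mathcal F|$ if it reveals $E$.

**Example.** Give length 0 to the edges of one tour and length 1 to all others. That tour and its $n(n-3)/2$ neighbors under 2-exchanges form an initial family that reveals $E$. This is the quadratic list mentioned above.

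The next lemma shows that a missing edge costs at most one extra tour.

**Lemma 2.** *If $\mathcal F$ is initial for some length vector, then there is a length vector $d$ with $k^*(d)\le|\mathcal F|+|E\setminus R(\mathcal F)|$.*

**Proof.** Perturb the lengths so that all tours have different lengths, and choose a number $\theta$ strictly separating the lengths in $\mathcal F$ from the others. Take $e\notin R(\mathcal F)$. Let $\mathcal G$ consist of the tours containing $e$ if $e\notin\bigcup\mathcal F$, and of the tours avoiding $e$ otherwise. Then $\mathcal G$ is nonempty and disjoint from $\mathcal F$.

In the first case, decrease the length of $e$. In the second, increase the length of $e$ and $\theta$ by equal amounts. Relative to $\theta$, this lowers all tours of $\mathcal G$ equally and leaves the others fixed. Stop just after the shortest tour $G\in\mathcal G$ has passed $\theta$. Now $\mathcal F\cup\{G\}$ is initial and reveals $e$ as well as $R(\mathcal F)$. Repeat until all edges are revealed. □

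A *face* is the set of all optimal tours for some length vector. Every face is initial for that vector, and $\mathcal H$ is a face. We refine faces by means of *score vectors* $\sigma\in\mathbb R^E$, in which unspecified entries are zero.

**Lemma 3.** *The tours of maximum score $L_\sigma$ in a face form a face.*

**Proof.** If $d$ defines the given face, take $d-\delta\sigma$ with $\delta>0$ sufficiently small. □

A *path system* is a set $F\subseteq E$ such that all components of $(V,F)$ are paths, possibly single vertices. A vertex is *free* if its degree in $F$ is at most one. Every path system extends to a tour. Given an ordering of $E$, the *greedy completion* of $F$ is the tour obtained by scanning the edges in order and adding an edge whenever the enlarged set is still contained in a tour.

**Lemma 4.** *Let $F_1,\dots,F_K$ be path systems such that the tours containing at least one of them form a face $\mathcal F$. Suppose there are distinct edges $f_h\in F_h$, no two of which lie in a common tour of $\mathcal F$. Then, for any ordering of $E$, the greedy completions $G_1,\dots,G_K$ are distinct, and every nonempty set of them is a face.*

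**Proof.** Give the $j$th edge score $\sigma(e_j)=2^{-j}$. Then $G_h$ is the unique tour of maximum score containing $F_h$. For each $h$, subtract $L_\sigma(G_h)$ from the score of $f_h$. A tour of $\mathcal F$ contains exactly one $F_h$, and no $f_{h'}$ with $h'\ne h$. Its new score is therefore at most zero, with equality exactly when it is $G_h$.

By Lemma 3, the distinct tours $G_1,\dots,G_K$ form a face. To select a subset of them, give score 1 to the corresponding edges $f_h$ and apply Lemma 3 again. □

## 3. Choosing the edge lengths freely

The results of this section rest on the following theorem, which is proved in Sections 3.1–3.3.

**Theorem 5.** *There is a constant $C$ such that, for all sufficiently large $n$, there is a family $\mathcal G$ of at most $Cn$ tours of $K_n$ with the following properties.*

1. *Every nonempty subfamily of $\mathcal G$ is a face.*
2. *At most $Cn$ edges lie in no tour of $\mathcal G$.*

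We first derive the order of the best case of $k^*$.

**Corollary 6.** $\min\{k^*(d):d\in\mathbb R^E\}=\Theta(n)$.

**Proof.** Since $k$ tours cover at most $kn$ edges, $k^*(d)\ge(n-1)/2$. The family $\mathcal G$ leaves at most $Cn+n$ edges unrevealed, so Lemma 2 gives a vector $d$ with $k^*(d)\le(2C+1)n$. □

The counting bound has the right order for every other list size as well.

**Corollary 7.** *There is a constant $\gamma>0$ with the following property. For all sufficiently large $n$ and $2\le k\le|\mathcal H|$, there is a length vector for which every set of $k$-best tours reveals at least $\gamma\min\{kn,n^2\}$ edges. No $k$ tours reveal more than $\min\{kn,n^2\}$ edges.*

**Proof.** The last assertion is clear. Put $K=|\mathcal G|$ and fix $G\in\mathcal G$. For large $n$, the other tours of $\mathcal G$ cover at least $n^2/4$ edges outside $G$.

If $k\le K$, choose $k-1$ of these tours uniformly at random. Together with $G$ they form a face, which reveals on average at least $\frac{k-1}{K-1}\cdot\frac{n^2}{4}\ge\frac{kn}{8C}$ edges. If $k>K$, take a vector whose set of optimal tours is $\mathcal G$. Every set of $k$-best tours then contains $\mathcal G$. □

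Adding a constant to all edge lengths changes neither the ranking of the tours nor the tolerances. Hence both corollaries also hold for metric instances.

### 3.1. Cells, layers and phases

A *cell* consists of four vertices $p^+,p^-,q^+,q^-$. In *state* $+$ it is traversed by the path $p^+p^-q^-q^+$, and in state $-$ by the path $p^-p^+q^+q^-$. In state $\varepsilon$, the ends $p^\varepsilon$ and $q^\varepsilon$ are called *exposed*. Once states are assigned, an edge between two cells is *available* if both its ends are exposed. A tour containing the cell paths can use no other edges between cells.

Let $r\ge20$. The *chain* has *layers* $i=0,\dots,r+3$. Layer $i$ consists of five cells $(i,j)$, $j\in\mathbb Z_5$. Put $g_i=2^i\bmod5$. We distinguish two kinds of edges:

- *rim edges*, joining $p^-(i,j)$ to $p^+(i,j+g_i)$;
- *spokes*, joining $q^+(i,j)$ to $q^-(i+1,j)$.

A *phase* is one of the ten pairs $\mu=(c,\varepsilon)\in\mathbb Z_5\times\{+,-\}$. Layer $i$ is *in phase* $\mu$ if the two cells $(i,c\pm g_i)$ are in state $-\varepsilon$ and the other three are in state $\varepsilon$. Define
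$$P_i^\mu=\begin{cases}p^+(i,c+3g_i)&\text{if }\varepsilon=+,\\ p^-(i,c+2g_i)&\text{if }\varepsilon=-,\end{cases}\qquad Q_i^\mu=q^\varepsilon(i,c).$$
As $\mu$ varies, these are the twenty vertices of layer $i$, each occurring once.

Contracting the cells of two consecutive layers turns their rim edges and spokes into the Petersen graph, a classical extremal example for maximum cuts [3]. A common phase of the two layers corresponds to a maximum cut, and every edge is left uncut by some phase. This is why every vertex will be free in one of the phases.

Let $w$ be the distance in the graph on the ten phases in which $(c,\varepsilon)$ is adjacent to $(c',-\varepsilon)$ for all $c'\ne c$. In formulas, signs are identified with $\pm1$. The next lemma collects what we need about the chain.

**Lemma 8.** *For any assignment of states to the cells, the following hold.*

1. *A layer has at most two available rim edges, and exactly two if and only if it is in a phase. If layer $i$ is in phase $\mu$, then $P_i^\mu$ is its only exposed $p$-vertex on no available rim edge.*
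2. *If layers $i-1,i,i+1$ are in phase $\mu$, then $Q_i^\mu$ is the only exposed $q$-vertex of layer $i$ on no available spoke.*
3. *Let layers $i,i+1,i+2$ be in phase $\mu=(c,\varepsilon)$. Their cell paths, available rim edges and available spokes contain a path from $P_i^\mu$ to $Q_{i+1}^\mu$ if $\varepsilon=+$, and from $Q_i^\mu$ to $P_{i+2}^\mu$ if $\varepsilon=-$.*
4. *If layers $i$ and $i+1$ are in phases $\mu=(c,\varepsilon)$ and $\nu=(c',\varepsilon')$, then the number of available spokes between them is*
$$2+\tfrac14(\varepsilon-\varepsilon')-\tfrac12w(\mu,\nu).\tag{1}$$

**Proof.** Available rim edges correspond to changes from $-$ to $+$ around a 5-cycle. There are at most two such changes. There are exactly two precisely when one state occupies exactly two cells and these are nonadjacent, that is, when the layer is in a phase.

For a phase $(c,\varepsilon)$, say that cell $(i,c+hg_i)$ has *position* $h\in\mathbb Z_5$. Rim edges lead from position $h$ to $h+1$. Between layers in this phase, spokes lead from position $h$ to position $3h$ of the next layer. This gives the following table.

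| $\varepsilon$ | Positions in state $+$ | Available rim edges | Available spokes |
|---|---|---|---|
| $+$ | $0,2,3$ | $1\to2,\ 4\to0$ | $2\to1,\ 3\to4$ |
| $-$ | $1,4$ | $0\to1,\ 3\to4$ | $1\to3,\ 4\to2$ |

Parts 1 and 2 follow. For $\varepsilon=+$, the path in part 3 visits position 3 of layer $i$ and positions $4,0$ of layer $i+1$. For $\varepsilon=-$, it visits positions $0,1$ of layer $i$, positions $3,4$ of layer $i+1$, and position 2 of layer $i+2$.

For part 4, put $m=|\{c\pm g_i\}\cap\{c'\pm2g_i\}|$. The four numbers $\pm g_i\pm2g_i$ are the four nonzero elements of $\mathbb Z_5$. Thus $m=0$ if $c=c'$, and $m=1$ otherwise. The number of available spokes is $2-m$ for equal signs, $1+m$ for $(\varepsilon,\varepsilon')=(+,-)$, and $m$ for $(-,+)$. Since $w(\mu,\nu)$ is $2m$ for equal signs and $3-2m$ for opposite signs, this is (1). □

### 3.2. Forcing a single change of phase

For every quadruple $z=(\mu,\nu,t,t')$, where $\mu\ne\nu$ are phases and $t,t'\in\{0,\dots,12\}$, we add a *switch*. It consists of 76 cells $(z,j)$, $j\in\mathbb Z_{76}$. For $h=1,\dots,38$, its *ring edges* join $p^+(z,2h-1)$ to $p^+(z,2h)$, and $p^-(z,2h)$ to $p^-(z,2h+1)$. Its *terminals* are the vertices $\tau_h(z)=q^+(z,2h)$.

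The switch is *on* if all its cells are in state $+$, and *off* if all are in state $-$. In either case, the cell paths and available ring edges form 38 paths. When the switch is on, each of these has a terminal at exactly one end. When it is off, no terminal is exposed.

The edges $\tau_1(z)P_0^\mu$ and $\tau_2(z)P_{r+3}^\nu$ are the *left* and *right pin* of $z$. The edges $\tau_3(z)P_i^\mu$ and $\tau_4(z)P_i^\nu$, for $1\le i\le r+2$, are its *markers*.

There are $M=90\cdot13^2$ switches, independently of $r$. Given a large $n$, choose $r$ so that the chain and the switches use all but at most 19 vertices of $K_n$. Then $n=20r+O(1)$.

For a switch $z=(\mu,\nu,t,t')$ and $1\le s\le r+1$, assign states as follows. Switch $z$ is on and all other switches are off. Layers $0,\dots,s$ are in phase $\mu$, and the remaining layers are in phase $\nu$. Let $F(z,s)$ consist of

- all cell paths;
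- all available rim edges, spokes and ring edges;
- the two pins of $z$, and the markers $\tau_3(z)P_s^\mu$ and $\tau_4(z)P_{s+1}^\nu$.

**Lemma 9.** *The sets $F(z,s)$, with the edges $f(z,s)=\tau_3(z)P_s^\mu$, satisfy the hypotheses of Lemma 4.*

**Proof.** By Lemma 8(1), all degrees in $F(z,s)$ are at most two. No cycle meets a switch, because each switch path keeps an end of degree one.

In the chain, direct cell paths in state $+$ from $p^+$ to $q^+$, and those in state $-$ from $q^-$ to $p^-$. Direct rim edges from $p^-$ to $p^+$, and spokes towards the higher layer. All indegrees and outdegrees are at most one, so a cycle would be directed. It would contain an exposed $q$-vertex, and hence a spoke. This is impossible, since no edge leads to a lower layer. So $F(z,s)$ is a path system.

Starting from $\mathcal H$, we now apply Lemma 3 five times. Each step gives an upper bound for a score on the current face. Every tour containing some $F(z,s)$ attains all five bounds, so each new face consists of the tours attaining the bound.

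*Step 1.* In each cell, give score 2 to $p^+p^-$ and $q^+q^-$, and score 1 to $p^+q^+$ and $p^-q^-$. No tour contains all four edges. Hence a cell contributes at most 5, with equality exactly when it is traversed in one of its two states.

*Step 2.* Give score 1 to all rim edges and ring edges. A layer contributes at most 2, with equality exactly when it is in a phase and both available rim edges are used.

A switch cell meets at most one available ring edge, so a switch contributes at most 38. Equality means that the ring edges used form one of the two perfect matchings of the 76-cycle of cells. The switch is then on or off, and all its available ring edges are used.

*Step 3.* Give score 2 to every pin, and score 3 to the edge $p^+q^+$ of every cell $(z,1)$. A switch contributes 3 if it is off, 4 if it is on and both its pins are used, and at most 2 otherwise. By Lemma 8(1), a tour of the current face contains at most one left pin in total. So the score is at most $3M+1$.

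Equality means that exactly one switch $z=(\mu,\nu,t,t')$ is on and both its pins are used. Writing $\mu_i$ for the phase of layer $i$, we then have $\mu_0=\mu$ and $\mu_{r+3}=\nu$.

*Step 4.* Give score 1 to every spoke. For each switch $z$, with $\varepsilon,\varepsilon'$ the signs of its phases $\mu,\nu$, give its left pin the score
$$-2(r+3)-\tfrac14(\varepsilon-\varepsilon')+\tfrac12w(\mu,\nu).$$
Summing (1) and using the triangle inequality, we see that the score of a tour in which $z$ is on is at most
$$\tfrac12w(\mu,\nu)-\tfrac12\sum_{i=0}^{r+2}w(\mu_i,\mu_{i+1})\le0.$$
If the score is zero, then all available spokes are used and the sum equals $w(\mu,\nu)$. Applying the triangle inequality again, $\mu_i=\mu$ forces all earlier layers to be in phase $\mu$. Likewise, $\mu_j=\nu$ forces all later layers to be in phase $\nu$.

*Step 5.* For each switch, give score $2r+i$ to $\tau_3(z)P_i^\mu$, and score $2r-j$ to $\tau_4(z)P_j^\nu$. A tour of the current face has at most one marker of each of these two kinds, and they belong to the switch that is on. A single marker contributes at most $3r+2<4r-1$.

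If there are two markers, then $\mu_i=\mu$ and $\mu_j=\nu$ by Lemma 8(1), so $i<j$ by Step 4. The score is therefore at most $4r-1$, with equality exactly when $j=i+1$. In that case the tour contains $F(z,i)$.

The last face thus consists of the tours containing some $F(z,s)$. Such a tour contains only one of the edges $f(z,s)$, because only one terminal $\tau_3(z)$ is exposed, and it has room for just one marker. □

### 3.3. Completing the path systems

It remains to order $E$ so that the greedy completions cover nearly all edges. We arrange that the free vertices on the two sides of the change of phase are joined in nested pairs. Moving the change of phase then produces different pairs.

For $1\le i\le r$, the path in Lemma 8(3) is called *strand $i$* of phase $\mu$. Its end in layer $i$ is its *lower end* $a_i^\mu$, and its other end is its *upper end* $b_i^\mu$. The two ends are *mates*. The $2r$ ends belonging to $\mu$ form *class* $\mu$. The ten classes are disjoint, and their vertices are called *regular*. Only $O(1)$ vertices of $K_n$ are not regular.

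We number each class from 1 to $2r$ in two ways, in the following orders:
$$\begin{aligned}x&:\quad a_1,b_1,a_2,b_2,\dots,a_r,b_r,\\ y&:\quad a_1,a_2,b_1,a_3,b_2,\dots,a_r,b_{r-1},b_r.\end{aligned}$$
Note that $|x(v)-y(v)|\le1$ for every regular vertex $v$. Using two different orders will prevent subtours.

An edge between regular vertices is *long* if it can be written as $uv$ with $y(v)-x(u)\ge3$. This implies $x(v)\ge x(u)+2$, so the roles of $u$ and $v$ are determined. The *span* of the edge is $y(v)-x(u)$, and its *sum* is $x(u)+y(v)$.

The ordering of $E$ consists of four rounds, with ties broken arbitrarily.

1. For each switch $z=(\mu,\nu,t,t')$, choose $10+t+t'$ of the terminals $\tau_5(z),\dots,\tau_{38}(z)$, and give each a list of vertices. Ten of them receive the regular vertices outside classes $\mu$ and $\nu$. Another $t$ receive class $\mu$ in order of decreasing $x$. The last $t'$ receive class $\nu$ in order of increasing $y$. Terminal after terminal, scan the edges from the terminal to its list.
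2. Scan the long edges between different classes by nondecreasing span.
3. Scan the long edges within classes by nonincreasing span.
4. Scan all remaining edges.

A pair of integers $(A,B)$ is *admissible* if $1\le A\le2r-12$ and $B-A\in\{11,12\}$. The sums $A+B$ of admissible pairs are the integers from 13 to $4r-12$. A path system is *tidy* if every component with two regular ends is a strand.

The first round removes the irregularities near the change of phase.

**Lemma 10.** *Let $\mu\ne\nu$, and let $(A,B)$ be admissible. For some $z$ and $s$, round 1 turns $F(z,s)$ into a tidy path system whose free regular vertices are those of class $\mu$ with $x\le A$ and those of class $\nu$ with $y\ge B$.*

**Proof.** Put $s=\lceil A/2\rceil+3$, so that $A+6\le2s\le A+7$ and $4\le s\le r-3$. Consider $F(z,s)$ with $z=(\mu,\nu,t,t')$. Its free regular vertices do not depend on $t$ and $t'$.

By Lemma 8, the free vertices of layer $i$ are $P_i^\mu,Q_i^\mu$ if $1\le i\le s-1$, and $P_i^\nu,Q_i^\nu$ if $s+2\le i\le r+2$. In layers $s$ and $s+1$, only the ten exposed $q$-vertices can be free. Since strand $i$ lies in layers $i,i+1,i+2$, we obtain the following.

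- At most ten free regular vertices lie outside classes $\mu$ and $\nu$.
- Strands $1,\dots,s-3$ of phase $\mu$ are components, and they contain all vertices of that class with $x\le A$. Every free vertex of the class has $x\le2s+2\le A+9$.
- Strands $s+2,\dots,r$ of phase $\nu$ are components. They contain all vertices of that class with $y\ge B$, because $B-1\ge2s+3$. Every free vertex of the class has $x\ge2s-5$, and hence $y\ge A\ge B-12$.

Let $t$ be the number of free vertices of class $\mu$ with $x>A$, and $t'$ the number of free vertices of class $\nu$ with $y<B$. Both are at most 12, so this specifies a switch $z$.

In round 1, no edge is added at a switch that is off. Each chosen terminal of $z$ is an end of its own switch path, so it is joined to the first free vertex on its list, if there is one. This leaves exactly the stated regular vertices free. The component of such a vertex is either its strand, or its strand extended by a switch path whose far end is not regular. Hence the path system is tidy. □

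Call two vertices of one class a *good pair* if both are upper ends, or if they are $a_j$ and $b_i$ with $i<j$. Any two consecutive vertices in the $y$-order, except $a_1,a_2$, form a good pair. The same is true for the $y$-order restricted to a set $\{x\le A'\}$. Indeed, for $A'=2m$ this order is $a_1,a_2,b_1,\dots,a_m,b_{m-1},b_m$, and for $A'=2m-1$ its last term is deleted.

**Lemma 11.** *Let $F$ be a tidy path system. Let $u_1,\dots,u_\ell$ be distinct free vertices of one class, listed monotonically in $x$. Let $v_1,\dots,v_\ell$ be distinct free vertices of one class, possibly the same, such that consecutive ones form good pairs. Suppose that $y(v_h)-x(u_{h'})\ge3$ for all $h,h'$.*

*Then $F\cup\{u_1v_1,\dots,u_\ell v_\ell\}$ is a path system. Moreover, none of its components has as its ends two upper ends whose mates are among the $v_h$.*

**Proof.** No $u_h$ is equal to, or a mate of, any $v_{h'}$. In particular, all degrees remain at most two. Suppose there is a cycle, or a component of the excluded kind. Since $F$ is tidy, it consists of whole strands joined by new edges.

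Traverse it, beginning with a strand that is followed from $b_j$ to $a_j=v_h$. In the case of a component, begin at one of its ends. The traversal continues to $u_h$, and then along a strand to the mate of $u_h$. This mate is not an end of the excluded kind and is not one of the $v$'s, so it is one of the $u$'s. Mates have consecutive $x$-numbers, so it is $u_{h-1}$ or $u_{h+1}$.

The next vertex is therefore $v_{h-1}$ or $v_{h+1}$. It forms a good pair with $a_j$, so it is $b_i$ for some $i<j$. The traversal goes on to $a_i$. This is not an upper end and not one of the $u$'s, so it is again one of the $v$'s. The argument now repeats indefinitely with decreasing strand indices, a contradiction. □

We can now describe the next two rounds.

**Lemma 12.** *In the situation of Lemma 10, the following hold.*

1. *Round 2 adds exactly the edges $uv$ with $u$ in class $\mu$, $v$ in class $\nu$, $x(u)\le A$ and $x(u)+y(v)=A+B$. The regular vertices that remain free form the set*
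$$X=\{u\text{ in class }\mu:x(u)\le A+B-2r-1\}\ \cup\ \{v\text{ in class }\nu:y(v)\ge A+B\},$$
*in which at most one of the two parts is nonempty.*
2. *Let $u_h$ be the vertex of $X$ with the $h$th smallest $x$, and $v_h$ the one with the $h$th largest $y$. Round 3 adds $u_hv_h$ whenever $y(v_h)-x(u_h)\ge3$.*

**Proof.** (1) Among the edges of round 2 with two free ends, the unique one of least span joins the free vertex of class $\mu$ with largest $x$ to the free vertex of class $\nu$ with smallest $y$. Thus the scan successively reaches the edges with $x(u)=A-h$ and $y(v)=B+h$, for $h=0,1,\dots$, until one class has no free vertex left. Since $B>1$, consecutive $v$'s form good pairs. By Lemma 11, all these edges are accepted. The description of $X$ follows.

(2) We first check that the path system is still tidy. Otherwise, some component with two regular ends contains an edge of round 2. It is made up of strands and such edges, so its ends are two vertices of $X$ whose mates were matched in round 2.

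If $X$ lies in class $\mu$, it is an initial segment of the $x$-order, and at most one of its vertices has a mate outside it. If $X$ lies in class $\nu$, it is a final segment of the $y$-order. As $a_i$ precedes $b_i$ in that order, both ends are then upper ends, which Lemma 11 excludes. So the system is tidy.

The numbers $y(v_h)-x(u_h)$ decrease strictly with $h$. Suppose that exactly the first $\ell\ge1$ of them are at least 3. Then $y(v_h)-x(u_{h'})\ge3$ for all $h,h'\le\ell$. In particular, $a_1$ is not among $v_1,\dots,v_\ell$, so consecutive ones form good pairs. By Lemma 11, adding the $\ell$ edges $u_hv_h$ gives a path system.

Once the first $h-1$ of them have been added, $u_hv_h$ is the unique edge of largest span in round 3 with two free ends. By induction, the scan adds all $\ell$ edges. □

**Proof of Theorem 5.** Let $\mathcal G$ consist of the greedy completions of the $M(r+1)=O(n)$ path systems $F(z,s)$. Property 1 follows from Lemmas 4 and 9. For property 2, consider a long edge $uv$ with span at least 12 and sum $S$, such that $x(u)\ge2$ and $y(v)\le2r-1$. We show that it is covered in each of three cases.

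*Case 1: $u$ and $v$ lie in different classes $\mu$ and $\nu$.* We have $13\le S\le4r-12$, so there is an admissible pair with $A+B=S$. The span is at least $B-A$, so $x(u)\le A$. The edge is covered by Lemma 12(1).

*Case 2: both ends lie in class $\mu$, and $S\le2r-12$.* Take any $\nu\ne\mu$ and an admissible pair with $A+B=S+2r$. Then $X$ consists of the $S-1$ vertices of class $\mu$ with $x\le S-1$. Since $y(v)\le S-2$, it contains every vertex of the class with $y\le y(v)$. Counted from the largest $y$, the rank of $v$ in $X$ is thus $S-y(v)=x(u)$. This is also the rank of $u$ counted from the smallest $x$. Lemma 12(2) applies.

*Case 3: both ends lie in class $\nu$, and $S\ge2r+13$.* Take any $\mu\ne\nu$ and an admissible pair with $A+B=S-2r$. Then $X$ consists of the vertices of class $\nu$ with $y\ge S-2r$. Since $x(u)\ge S-2r+1$, it contains every vertex of the class with $x\ge x(u)$. Counted from the smallest $x$, the rank of $u$ in $X$ is thus
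$$x(u)-(S-2r)+1=2r+1-y(v).$$
This is the rank of $v$ counted from the largest $y$. Again Lemma 12(2) applies.

Consequently, an uncovered edge has at least one of the following properties:

- one of its ends is not regular, or has $x=1$, or has $y=2r$;
- its ends are regular, and their $x$-numbers differ by at most 12;
- it is long, and its sum lies between $2r-11$ and $2r+12$.

There are $O(n)$ edges of each kind. □

## 4. Choosing points in a normed space

We now assume that the cities are distinct points of $\mathbb R^D$, and that $d(uv)=\|u-v\|$ for some norm. We use the standard volume bound that a closed ball of radius $\lambda\rho$ can be covered by at most $(2\lambda+1)^D$ open balls of radius $\rho$.

Two ideas in the next proof are familiar. Exchanging edges of similar direction is used in the analysis of 2-optimal tours by Chandra et al. [4]. Smallest balls containing a prescribed number of points are used in constructing semi-separated pair decompositions; see Abam and Har-Peled [1]. A tour in a set of $k$-best tours need not be 2-optimal, but a tour that contributes a new edge comes close enough.

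**Theorem 13.** *For $n$ distinct points in a normed space of dimension $D$, every set of $k$-best tours satisfies*
$$|R(\mathcal H(k))|\le\Big|\bigcup\mathcal H(k)\Big|\le3\cdot9^D\,n\sqrt k.$$
*In particular, $k^*(d)\ge(n-1)^2/(36\cdot81^D)$.*

**Proof.** Call a listed tour *productive* if it has an edge $e$ that lies in no earlier listed tour. Every strictly shorter tour then avoids $e$. The productive tours have the same union as $\mathcal H(k)$.

We claim that, for every center and every $\rho>0$, a productive tour has at most $2\cdot5^D+1$ edges joining a point within distance $\rho$ of the center to a point at distance more than $4\rho$.

Take the center as origin, orient the tour, and cover the unit sphere by at most $5^D$ balls of radius $1/2$. Suppose the claim fails. Then there are two such edges $uv,u'v'$, both different from $e$, that are traversed both outward or both inward, and whose outer ends satisfy
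$$\left\|\frac v{\|v\|}-\frac{v'}{\|v'\|}\right\|\le1.$$
Their four ends are distinct. Replacing them by $uu'$ and $vv'$ gives a tour that still contains $e$. Assume $\|v\|\ge\|v'\|$. Then $\|v-v'\|\le(\|v\|-\|v'\|)+\|v'\|=\|v\|$, so
$$\|u-u'\|+\|v-v'\|\le2\rho+\|v\|<\|v\|+\|v'\|-2\rho\le\|u-v\|+\|u'-v'\|.$$
The new tour is strictly shorter, which is a contradiction. This proves the claim.

Put $m=\lfloor\sqrt k\rfloor+1$. We delete the points from the graph $\bigcup\mathcal H(k)$ in groups. While at least $m$ points remain, take a smallest closed ball containing at least $m$ of them, let $\rho>0$ be its radius, and select $m$ remaining points in it.

By minimality, every open ball of radius $\rho$ contains at most $m-1\le\sqrt k$ remaining points. Hence at most $9^D\sqrt k$ remaining points lie within distance $4\rho$ of the center. By the claim, deleting the selected points removes at most
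$$m\cdot9^D\sqrt k+k(2\cdot5^D+1)\le3\cdot9^D\,m\sqrt k$$
edges. When fewer than $m$ points remain, each has at most $\sqrt k$ neighbors. Summing gives the first assertion. The second follows because $k^*$ best tours cover all $\binom n2$ edges. □

The quadratic order is attained in the plane. The construction uses pyramidal tours, for which we refer to Gilmore et al. [7].

**Theorem 14.** *For every $n\ge9$, there are $n$ distinct points in the Euclidean plane with $k^*(d)\le18n^2$. Hence the minimum of $k^*$ over all sets of $n$ distinct points in the Euclidean plane is $\Theta(n^2)$.*

**Proof.** Put $N=n-4$ and $\xi_i=(2N)^i$. For small $\eta>0$, let *site* $i$ be the point $(\xi_i^2,\eta\xi_i)$, $i=1,\dots,N$. Place three cities at each of sites $1$ and $N$, and one city at every other site.

Every tour crosses each vertical strip between consecutive sites at least twice. For small $\eta$, the tours that cross each strip exactly twice are strictly shorter than all others. Such a tour visits each triple consecutively, and joins the triples by two paths that are monotone in the horizontal direction.

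Say that it has a *change* at $i\in\{2,\dots,N-2\}$ if sites $i$ and $i+1$ lie on different paths. Every set of changes belongs to exactly 36 tours, corresponding to the orders within the triples. Such a tour has $N$ edges between different sites. If it has $h$ changes, then $N-1-h$ of these edges join consecutive sites.

For $i<j$, the distance between sites $i$ and $j$ is
$$\xi_j^2-\xi_i^2+\frac{\eta^2}{2}\left(1-\frac{2}{(2N)^{j-i}+1}\right)+O(\eta^4)$$
as $\eta\to0$ with $N$ fixed. The terms independent of $\eta$ have the same total for all tours under consideration. The subtracted fraction is $2/(2N+1)$ for an edge between consecutive sites. Its total over the other edges between sites is at most $2N/(4N^2+1)<2/(2N+1)$. Thus, for small $\eta$, a tour with fewer changes is strictly shorter.

The tours with at most two changes therefore form an initial family $\mathcal F$, and
$$|\mathcal F|=36\left(1+(N-3)+\binom{N-3}2\right)\le18n^2.$$

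Every edge occurs in $\mathcal F$. Consecutive sites are joined in the tours without changes. For $j\ge i+2$, put exactly the sites $i+1,\dots,j-1$ on one path. This needs at most two changes, and the other path then joins sites $i$ and $j$. Reordering the triples supplies every choice of city at sites $1$ and $N$, as well as the edges inside the triples.

No edge occurs in all tours of $\mathcal F$. An edge meeting a triple is avoided by reordering that triple. Any other edge between consecutive sites is avoided by making one change. The remaining edges are absent from the tours without changes.

Hence $R(\mathcal F)=E$. Finally, move the coincident cities slightly apart. The family $\mathcal F$ remains initial, so $k^*(d)\le18n^2$. The matching lower bound is Theorem 13. □

## 5. Summary and conclusions

We have determined the order of the best case of the method of obtaining tolerances from $k$-best tours. With unrestricted or metric edge lengths, a linear number of tours can reveal all tolerances. For every $k\ge2$, the elementary counting bound on the number of revealed tolerances is attained up to a constant factor. Thus diminishing returns are not forced by the combinatorics of tours. In a normed space of fixed dimension, on the other hand, $k$ tours reveal only $O(n\sqrt k)$ tolerances. In the Euclidean plane the best case of $k^*$ is quadratic.

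The linear construction is not intended for computation. Its constant is in the millions, and Lemma 4 uses scores of exponentially different sizes. We do not know the best constant, nor whether a linear value of $k^*$ is possible with polynomially bounded integer lengths. It also remains open whether the bound $O(n\sqrt k)$ is attained in the plane for values of $k$ between constant and quadratic order.
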